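# EXACT CONVEX MULTICAST BEAMFORMING BEYOND FAR-FIELD VANDERMONDE CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semidefinite relaxation (SDR) is known to solve minimum-power multi-group multicast beamforming when all channels are Vandermonde with generators on the unit circle. We extend this result by attaching $N-1$ generators to an arbitrary channel vector of length $N$. For a single group, SDR is exact whenever all generators lie in the closed unit disk, a class of channels with nonempty interior. If they lie in the centered disk of radius $r\ge1$, the worst-case power ratio is exactly $r^{2(N-1)}$. For several groups, SDR is exact for Vandermonde channels with complex generators, provided that each group lies in a disk whose interior avoids the other groups and the unit circle. For $N\ge4$, we determine all exact channel classes that allow every far-field direction in every group. For Vandermonde classes of this kind, with $N$ part of the input, failure of our condition makes the problem NP-hard, even with only two users off the unit circle.

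## 1. INTRODUCTION

A transmitter with $N=n+1\ge2$ antennas serves $M$ single-antenna users, partitioned into nonempty multicast groups $\mathcal G_1,\dots,\mathcal G_G$. User $i$ has channel $h_i\in\mathbb C^N\setminus\{0\}$, noise power $\sigma_i^2>0$, and a target $c_i>0$ for its signal to interference plus noise ratio (SINR). We write $h(w):=h^Tw$ for the response of channel $h$ to beamformer $w$. Conjugating $w$ gives the more common convention $w^Hh$. The design problem is

$$\mathcal P:\quad \min\ \sum_{k}\|w_k\|^2\quad\text{s.t.}\quad |h_i(w_k)|^2\ge c_i\Big(\sum_{l\ne k}|h_i(w_l)|^2+\sigma_i^2\Big),\quad \forall i\in\mathcal G_k,\ \forall k .$$

With $X(h):=h^TX\bar h$, its relaxation is the semidefinite program (SDP)

$$\mathcal R:\quad \min_{X_k\succeq0}\ \sum_{k}\operatorname{tr}X_k\quad\text{s.t.}\quad X_k(h_i)\ge c_i\Big(\sum_{l\ne k}X_l(h_i)+\sigma_i^2\Big),\quad \forall i\in\mathcal G_k,\ \forall k .$$

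We call $\mathcal R$ *exact* if both problems are infeasible or both have the same optimal value.

Problem $\mathcal P$ is NP-hard [12], and for $G=1$ the worst-case ratio of the two values grows linearly in $M$ [10]. Exactness is known when every group has one user [3], and when there are few constraints [6]. Karipidis, Sidiropoulos and Luo [7, 8] obtained an exact SDP for any number of users and groups when every channel is a *far-field* vector $(1,e^{j\theta},\dots,e^{jn\theta})^T$. Konar and Sidiropoulos [9] extended this to quadratic programs with Hermitian Toeplitz data. Since $hh^H$ is Toeplitz only for multiples of far-field vectors, their extension admits no further channel vectors.

The arguments of [7, 8, 9] preserve each received power, so any spectral factor can be used. It suffices, however, that useful powers do not decrease and interfering powers do not increase. A suitably chosen factor achieves this for a larger class of channels (Claim 1). We then compute the loss for a single group in a larger disk (Claim 2), find all exact extensions of the far-field class for $N\ge4$ (Claim 3), and prove a complexity dichotomy for its Vandermonde extensions (Claim 4).

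## 2. EXACT SOLUTION UNDER DISK SEPARATION

Identify $w$ with the polynomial $w(z)=\sum_{m=0}^nw_mz^m$, and let $P_n$ be the space of these polynomials. A polynomial of degree $n-d$ has $d$ zeros at $\infty$, and we set $w(\infty):=w_n$. Let $v(\zeta)=(1,\zeta,\dots,\zeta^n)^T$ and $v(\infty)=(0,\dots,0,1)^T$, so that $v(\zeta)^Tw=w(\zeta)$. Nonzero multiples of these vectors are called *Vandermonde*.

A *disk* is a Möbius image of the closed unit disk $\mathbb D$. The unit circle is $\mathbb T$, and $\mathbb E$ is the disk $\{|z|\ge1\}\cup\{\infty\}$. The interior of $D$ is $D^\circ$. We put $w^*(z):=z^n\overline{w(1/\bar z)}$. The *pattern* of $X\succeq0$ is the trigonometric polynomial $p_X(\zeta):=X(v(\zeta))$ on $\mathbb T$, whose mean is $\operatorname{tr}X$. A *spectral factor* of $p$ is any $w\in P_n$ with $|w|^2=p$ on $\mathbb T$.

Define the *generators* of $h\neq0$ to be the $n$ zeros, on the Riemann sphere, of

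$$F_h(x):=h\big((z-x)^n\big)=\sum_{m=0}^n\binom nm h_m(-x)^{n-m}. \tag{1}$$

They determine $h$ up to a scalar, and they all equal $\zeta$ exactly when $h$ is a multiple of $v(\zeta)$. Let $\mathcal S(D)$ be the set of channels whose generators all lie in $D$.

**Claim 1** *Suppose that for each group $k$ with at least two users there is a disk $D_k$ such that*

*(A) $h_i\in\mathcal S(D_k)$ for all $i\in\mathcal G_k$;*

*(B) for all $i\notin\mathcal G_k$, $h_i$ is Vandermonde with generator outside $D_k^\circ$;*

*(C) $D_k^\circ\cap\mathbb T=\emptyset$.*

*Then $\mathcal R$ is exact. An optimal solution of $\mathcal P$ is obtained from one of $\mathcal R$ by at most one spectral factorization per group.*

**Proof:** We use two classical theorems, both found in [11].

- *Fejér–Riesz.* A nonzero, nonnegative trigonometric polynomial of degree at most $n$ has a spectral factor without zeros in $\mathbb D^\circ$.
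- *Grace–Walsh–Szegő.* If $\zeta_1,\dots,\zeta_n\in\mathbb D^\circ$ and $w\in P_n$, then $\sum_m w_m\,e_m(\zeta_1,\dots,\zeta_n)/\binom nm=w(\zeta)$ for some $\zeta\in\mathbb D^\circ$. Here $e_m$ is the $m$-th elementary symmetric polynomial.

The first inequality of the next Lemma is a vector form of the classical Bernstein-type inequalities for operators that preserve the location of zeros [11]. Its case $h=v(\zeta)$ is the familiar extremal property of minimum-phase factors; see also [4].

**Lemma 1** *For every disk $D$ and nonzero $X\succeq0$ there is $f\in P_n$, without zeros in $D^\circ$, such that $|f(\zeta)|^2=X(v(\zeta))$ on $\partial D$. It satisfies*

$$|h(f)|^2\ge X(h)\quad\forall h\in\mathcal S(D),\qquad\qquad |f(\zeta)|^2\le X(v(\zeta))\quad\forall\zeta\notin D^\circ. \tag{2}$$

**Proof:** Let $\varphi(z)=(az+b)/(cz+d)$ map $\mathbb D$ onto $D$. The invertible linear map $Uw=(cz+d)^nw(\varphi(z))$ moves zeros by $\varphi^{-1}$. It turns evaluation at $\varphi(\zeta)$ into a nonzero multiple of evaluation at $\zeta$. A point is a generator of $h$ exactly when $h$ annihilates the polynomials with an $n$-fold zero there, so the generators of $h\circ U^{-1}$ are also moved by $\varphi^{-1}$. We may therefore assume $D=\mathbb D$.

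Write $X=\sum_tg_tg_t^H$, and let $f$ be the Fejér–Riesz factor of $p_X=\sum_t|g_t|^2$. For a unit vector $u$, the polynomial $g=\sum_tu_tg_t$ satisfies $|g|\le|f|$ on $\mathbb T$. Hence $g/f$ has no poles in $\mathbb D$, and $|g|\le|f|$ throughout $\mathbb D$.

Let $h$ have generators $\zeta_1,\dots,\zeta_n\in\mathbb D^\circ$. By (1), $h_0\ne0$ and $\binom nmh_m=h_0e_m(\zeta_1,\dots,\zeta_n)$. By the Grace–Walsh–Szegő theorem, $h(w)=0$ forces $w$ to vanish somewhere in $\mathbb D^\circ$. Thus $h(f)\ne0$. With $\lambda=h(g)/h(f)$, the polynomial $\lambda f-g$ vanishes somewhere in $\mathbb D^\circ$, so $|\lambda|\le1$. Maximizing $|h(g)|^2$ over $u$ gives $X(h)\le|h(f)|^2$. This extends to $\mathcal S(\mathbb D)$ by continuity.

For the second inequality, the identity $ff^*=\sum_tg_tg_t^*$ holds on $\mathbb T$, hence everywhere. For $|\alpha|<1$, the Cauchy–Schwarz inequality and the first part give

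$$|f(\alpha)|^2|f^*(\alpha)|^2\le\sum_t|g_t(\alpha)|^2\sum_t|g_t^*(\alpha)|^2\le|f(\alpha)|^2\sum_t|g_t^*(\alpha)|^2 .$$

Dividing by $|f(\alpha)|^2$ yields the inequality at $\zeta=1/\bar\alpha$, including $\zeta=\infty$. On $\mathbb T$ it is an equality. □

Now let $(X_k)$ be feasible for $\mathcal R$, so that each $X_k$ is nonzero. For a group with at least two users, let $w_k$ be given by Lemma 1 for $X_k$ and $D_k$. By (A), the useful powers of this group do not decrease. By (B), the interference it causes does not increase. By (C), $|w_k|^2\le p_{X_k}$ on $\mathbb T$, and taking means gives $\|w_k\|^2\le\operatorname{tr}X_k$.

For a group $\{i\}$, use the standard choice $w_k=X_k\bar h_i/\sqrt{X_k(h_i)}$. It preserves the useful power and satisfies $w_kw_k^H\preceq X_k$. Thus $(w_k)$ is feasible for $\mathcal P$ and uses no more power than $(X_k)$. □

Far-field channels with $D_k=\mathbb D$ give the theorem of [7]. The following cases go beyond it.

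1. *A single group.* Any number of channels from $\mathcal S(\mathbb D)$ is allowed. Up to scaling, this set has real dimension $2n$, whereas the far-field vectors form a curve.
2. *A single group with local scattering.* The first-order model of [1], referred to the array center, is $h_m=e^{jm\theta}(1+\rho(m-n/2))$ with $\rho\in\mathbb C$. By (1), $n-1$ generators equal $e^{j\theta}$ and the last is $e^{j\theta}(2+n\rho)/(2-n\rho)$. So $\mathcal R$ is exact for arbitrary angles if all users have $\operatorname{Re}\rho\le0$, or all have $\operatorname{Re}\rho\ge0$.
3. *Any number of groups.* Damped or growing Vandermonde channels are allowed if the groups lie in disks whose interiors are pairwise disjoint and avoid $\mathbb T$.

## 3. WORST-CASE LOSS FOR A SINGLE GROUP IN A LARGER DISK

Without condition (C), the construction still meets the SINR targets, but it may use more power. For centered disks the loss can be computed exactly.

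**Claim 2** *Let $G=1$, $r\ge1$ and $D=\{|z|\le r\}$. Over all instances with channels in $\mathcal S(D)$, the supremum of $\operatorname{val}\mathcal P/\operatorname{val}\mathcal R$ is $r^{2n}$. The supremum over Vandermonde channels in $\mathcal S(D)$ is the same.*

**Proof:** If $X$ is optimal for $\mathcal R$, the polynomial $f$ of Lemma 1 is feasible for $\mathcal P$. Averaging over $\partial D$ gives

$$\|f\|^2\le\sum_mr^{2m}|f_m|^2=\sum_mr^{2m}X_{mm}\le r^{2n}\operatorname{tr}X .$$

For the lower bound, take a sequence $\zeta_1,\zeta_2,\dots$ dense in $D$. Impose $|w(\zeta_i)|^2\ge\epsilon+|\zeta_i|^{2n}$ for $i\le M$. The matrix $\operatorname{diag}(\epsilon,0,\dots,0,1)$ shows that $\operatorname{val}\mathcal R\le1+\epsilon$. The optimal beamformers are therefore bounded as $M\to\infty$, and a limit point $w$ satisfies $|w(\zeta)|^2\ge\epsilon+|\zeta|^{2n}$ on all of $D$. It has no zeros in $D$, so the minimum modulus principle gives $\|w\|^2\ge|w(0)|^2\ge r^{2n}$. Let $\epsilon\to0$. □

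## 4. MAXIMALITY OF THE EXACT CLASS

Let $H_1,\dots,H_G$ be sets of nonzero vectors, each containing all far-field vectors. Call this family *exact* if $\mathcal R$ is exact whenever the channels of group $k$ are taken from $H_k$, for all numbers of users, targets and noise powers.

**Claim 3** *Let $N\ge4$. The family is exact if and only if, for every $k$, there is $D_k\in\{\mathbb D,\mathbb E\}$ such that $H_k\subseteq\mathcal S(D_k)$ and every vector in $\bigcup_{l\ne k}H_l$ is Vandermonde with generator outside $D_k^\circ$.*

For $G=1$, the maximal exact classes are thus $\mathcal S(\mathbb D)$ and $\mathcal S(\mathbb E)$. For $G\ge2$, all channels must be Vandermonde. If $G=2$, one group may range over $\mathbb D$ and the other over $\mathbb E$. If $G\ge3$, only one group may leave $\mathbb T$, and only on one side.

**Proof:** Sufficiency follows from Claim 1. Necessity rests on three Lemmas.

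Fix $k$. An *own probe* is a vector $h\in H_k$ with a request $X(h)\ge\tau$, where $\tau>0$. A *foreign probe* is a vector $h\in H_l$, $l\ne k$, with a request $X(h)\le\tau$, where $\tau\ge0$.

**Lemma 2** *Let $p\not\equiv0$ be a nonnegative trigonometric polynomial of degree at most $n$, and let finitely many probes be given. There are a number $P_0$ and an instance, consisting of far-field users and one user per probe, with the following properties. Every feasible point of $\mathcal R$ has power at least $P_0$. A matrix $X\succeq0$ is the $k$-th block of a feasible point of power $P_0$ if and only if $p_X=p$ and $X$ meets the requests. The other blocks of such a point have rank one.*

**Proof:** Choose $\eta\in\mathbb T$ that is not a generator of any probe. Put $b=(z-\eta)^n$, $p_k=p$, and $p_l=|b|^2$ for $l\neq k$. Choose $2n+1$ distinct nodes $z_t\in\mathbb T$ at which no $p_l$ vanishes, with weights $\lambda_t>0$ such that $\sum_t\lambda_ty(z_t)$ is the mean of $y$ for all trigonometric polynomials $y$ of degree at most $n$. Suitably rotated roots of unity with equal weights will do.

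All users have the same target $c$. They are:

- for each $l$ and $t$, a user $v(z_t)$ in group $l$, with noise $p_l(z_t)/c-\sum_{l'\ne l}p_{l'}(z_t)$;
- for each own probe, a user $h$ in group $k$, with noise $\tau/c-(G-1)|h(b)|^2$;
- for each foreign probe, a user $h$ in its group $l$, with noise $(1/c-G+2)|h(b)|^2-\tau$.

Since $h(b)\ne0$, we can choose $c\in(0,1/G)$ so that all noise powers are positive.

Let $P_0$ be the sum of the means of the $p_l$, and let $\delta_l=p_{X_l}-p_l$. The far-field constraints read

$$\delta_l(z_t)-c\sum_{l'\ne l}\delta_{l'}(z_t)\ge0 .$$

Summing over $l$ and $t$ with weights $\lambda_t$ gives $(1-c(G-1))(\sum_l\operatorname{tr}X_l-P_0)\ge0$. Equality holds only if all these constraints are tight. At each node the resulting system is strictly diagonally dominant, so $\delta_l(z_t)=0$. As there are $2n+1$ nodes, $\delta_l\equiv0$.

For $l\ne k$, each $g$ in a decomposition $X_l=\sum gg^H$ then obeys $|g|\le|b|$ on $\mathbb T$. It has an $n$-fold zero at $\eta$, so $X_l=bb^H$. With these blocks, the remaining constraints are precisely the requests. □

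Apply Lemma 2 with $p=p_X$ and $\tau=X(h)$. An exact family must have the following property:

(★) For every nonzero $X\succeq0$ and any finitely many probe vectors, some spectral factor $w$ of $p_X$ has $|h(w)|^2\ge X(h)$ for the own vectors and $|h(w)|^2\le X(h)$ for the foreign ones.

**Lemma 3** *If $n\ge3$ and (★) holds, every $h\in H_k$ lies in $\mathcal S(\mathbb D)\cup\mathcal S(\mathbb E)$.*

**Proof:** We may assume that $h$ is not a multiple of a far-field vector. Write $\tilde g(\theta)=e^{-jn\theta/2}g(e^{j\theta})$, so that $\widetilde{g^*}=\overline{\tilde g}$. Call $h$ *symmetric* if $|h(g^*)|=|h(g)|$ for all $g$.

*Step 1.* Suppose that

$$h(g)=\sum_{t=1}^d\gamma_t\,\tilde g(\theta_t)\quad\forall g\in P_n,\qquad \gamma_t\ne0,\quad d\le n, \tag{3}$$

with distinct $\theta_t\in[0,2\pi)$. Necessarily $d\ge2$. We show that $d=n$ and that the $\gamma_t$ are real multiples of one another, which makes $h$ symmetric.

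Let $q$ have degree $d$ and zeros $z_t=e^{j\theta_t}$. Interpolate to obtain $g$ with $\gamma_t\tilde g(\theta_t)>0$ for all $t$. Let $y$ be any positive trigonometric polynomial of degree at most $n-d$, and write $y=|u|^2$ with $u\in P_{n-d}$. Apply (★) to $X=gg^H+(qu)(qu)^H$. We obtain $w$ with $|w|^2=|g|^2+|q|^2y$ and

$$h(g)\le|h(w)|\le\sum_t|\gamma_t|\,|g(z_t)|=h(g).$$

After a phase rotation, $w$ therefore agrees with $g$ at every $z_t$. Thus $w=g+qs$ with $s\in P_{n-d}$. The function $|g+qs|^2-|g|^2=|q|^2y$ has zero derivative at $\theta_t$, that is,

$$\operatorname{Re}\big(\bar g\,s\,\partial_\theta q\big)(z_t)=0,\qquad t=1,\dots,d. \tag{4}$$

On the real subspace of $P_{n-d}$ defined by (4), the polynomial map $s\mapsto|g+qs|^2-|g|^2$ covers a set of dimension $2(n-d)+1$. Since $P_{n-d}$ has real dimension $2(n-d)+2$, the system (4) has rank at most one.

If $d<n$, the values $s(z_1),s(z_2)$ are arbitrary and the rank is at least two. Hence $d=n$ and $s$ is constant. Scale $q$ so that $\tilde q$ is real. Then (4) becomes $\operatorname{Re}(\gamma_ts)=0$ for all $t$, and rank at most one proves the assertion.

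*Step 2.* For $a\in(\mathbb D^\circ)^n$, let $p_a=\prod_t|z-a_t|^2$ on $\mathbb T$. Up to phase, its spectral factors are

$$w_S=\prod_{t\in S}(z-a_t)\prod_{t\notin S}(1-\bar a_tz),\qquad S\subseteq[n]:=\{1,\dots,n\}, \tag{5}$$

and $w_S^*=w_{S^c}$. Put

$$\mu(a)=\max\{|h(g)|:\ g\in P_n,\ |g|^2\le p_a\text{ on }\mathbb T\}>0 .$$

For any such $g$, the Fejér–Riesz theorem gives $p_a=|g|^2+|u|^2$ with $u\in P_n$. Applying (★) to $gg^H+uu^H$ shows that $\mu(a)=\max_S|h(w_S)|$. Let $\mathcal M(a)$ be the family of maximizing sets $S$.

Suppose that the $a_t$ are distinct, so that no two $w_S$ are proportional. We show that $|\mathcal M(a)|\ge2$ implies both that $h$ is symmetric and that $|\mathcal M(a)|=2$.

By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ on $\mathbb T$ with $h(g)=\int g\,d\nu$ on $P_n$ and $\int\sqrt{p_a}\,d|\nu|=\mu(a)$. Every maximizing factor $w$, rotated so that $h(w)>0$, satisfies $w\,d\nu=\sqrt{p_a}\,d|\nu|$. All these factors thus agree on the support of $\nu$. If there are two of them, the support has at most $n$ points, and (3) holds.

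By Step 1, $h$ is symmetric and $d=n$. After rotating $h$, we may take the $\gamma_t$ real. Fix one maximizing factor $w$ with $h(w)>0$; then $\gamma_t\tilde w(\theta_t)>0$. Every other such factor is $w+sq$, with $s$ constant and $|w+sq|^2=|w|^2$. As in (4), this forces $s=j\xi$ with $\xi$ real. The identity $2\xi\operatorname{Re}(j\bar wq)+\xi^2|q|^2=0$ has at most two solutions $\xi$, so $|\mathcal M(a)|=2$.

*Step 3.* Let $\Omega$ be the connected set of tuples $a$ with distinct entries. If $h$ is symmetric, $\mathcal M(a)$ is closed under complementation, so $|\mathcal M(a)|=2$ on $\Omega$. Otherwise $|\mathcal M(a)|=1$ on $\Omega$. By continuity, $\mathcal M(a')\subseteq\mathcal M(a)$ for $a'$ near $a$. Hence $\mathcal M$ is constant on $\Omega$.

Permuting the entries of $a$ shows that $\mathcal M$ is invariant under all permutations of $[n]$. The orbit of a proper nonempty subset has at least $n\ge3$ members. So $\mathcal M$ contains $\emptyset$ or $[n]$, and by continuity that set is a maximizer for every $a\in(\mathbb D^\circ)^n$.

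Take $a=(\alpha,\dots,\alpha)$ and recall that $\mu(a)>0$. Either $h((1-\bar\alpha z)^n)\ne0$ for all $|\alpha|<1$, or $h((z-\alpha)^n)\ne0$ for all $|\alpha|<1$. These alternatives say that $h\in\mathcal S(\mathbb D)$ and $h\in\mathcal S(\mathbb E)$, respectively. □

The next Lemma uses a count of the dimension of a product of subspaces, of the type that occurs in linear analogues of Vosper's theorem [2].

**Lemma 4** *If $n\ge3$ and (★) holds, every $h\in H_l$ with $l\ne k$ is Vandermonde.*

**Proof:** Let $K=\{w:h(w)=0\}$ and $K^*=\{w^*:w\in K\}$, and let $KK^*$ be the span of their pairwise products. Applying (★) to matrices with range in $K$ shows that $\{|w|^2:w\in K\}$ is a convex cone. By polarization, its dimension is $\dim_{\mathbb C}KK^*$. But $K$ has real dimension $2n$, and $|w|^2$ is unchanged by phase rotation. Therefore

$$\dim_{\mathbb C}KK^*\le2n-1. \tag{6}$$

Suppose that $h$ is not Vandermonde. Then $K$ has no common zero on the sphere, so it contains two polynomials without a common zero. A generic linear combination $q$ of these has $n$ distinct finite zeros $z_t$, which avoid any prescribed finite set.

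Since $h(q)=0$, we have $h=\sum_t\gamma_tv(z_t)$. We may arrange that at least three $\gamma_t$ are nonzero. Indeed, if $h$ lies in the span of some $v(\alpha),v(\beta)$, choose $q$ nonzero at $\alpha$ and $\beta$, and use the independence of any four distinct vectors $v(\zeta)$ when $N\ge4$.

Evaluation at the $z_t$ maps $K$ onto $\{x:\sum_t\gamma_tx_t=0\}$. It maps $K^*$ onto a subspace $Y\subseteq\mathbb C^n$ of codimension at most one. Since $K^*$ has no common zero, $Y$ contains a vector with no zero entry.

Suppose that evaluation does not map $KK^*$ onto $\mathbb C^n$. Then there is $\omega\ne0$ such that $(\omega_ty_t)_t$ is a multiple of $\gamma$ for every $y\in Y$. It follows that $\omega$ and $\gamma$ have the same support, and that the projection of $Y$ to this support is one-dimensional. This is impossible, since the support has at least three elements and $Y$ has codimension at most one.

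So evaluation maps $KK^*$ onto $\mathbb C^n$. Its kernel contains the $n$-dimensional space $qK^*$. Hence $\dim KK^*\ge2n$, contradicting (6). □

It remains to compare different channels. Call a probe vector *inward* if it is own with a generator in $\mathbb D^\circ$, or foreign with its generator in $\mathbb E^\circ$. Define *outward* by exchanging $\mathbb D$ and $\mathbb E$.

Suppose that there is one vector of each kind. Choose $\eta\in\mathbb T$ that is a generator of neither, and put

$$u=(z-\eta)^{n-1},\qquad f_+=(2-z)u,\qquad f_-=(1-2z)u .$$

The matrix $X=(f_+f_+^H+f_-f_-^H)/2$ has pattern $|f_+|^2=|f_-|^2$, whose only spectral factors, up to phase, are $f_\pm$. We have $h(u)=-F_h'(\eta)/n$ and $h(zu)=F_h(\eta)+\eta h(u)$. If $\zeta_1,\dots,\zeta_n$ are the generators of $h$, it follows that

$$|h(f_+)|^2-|h(f_-)|^2=3\big(|h(u)|^2-|h(zu)|^2\big)=\frac{3|F_h(\eta)|^2}{n}\sum_{t=1}^n\frac{1-|\zeta_t|^2}{|\eta-\zeta_t|^2}, \tag{7}$$

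where a generator at $\infty$ contributes $-1$.

By Lemmas 3 and 4, the nonzero terms in (7) have a common sign for each of our two vectors. Thus only $f_+$ satisfies (★) for the inward vector, and only $f_-$ does so for the outward one. This is a contradiction.

If there is no outward vector, take $D_k=\mathbb D$. If there is no inward vector, take $D_k=\mathbb E$. This completes the proof of Claim 3. □

The assumption $N\ge4$ cannot be dropped. For $N=3$, the vector $(0,1,0)^T$ has generators $0$ and $\infty$, yet adding it to the far-field class preserves exactness for $G=1$. To see this, average $X$ with its image under $g\mapsto g^*$, which changes neither $p_X$ nor the middle entry $X_{11}$. The invariant positive semidefinite matrices with this pattern form a segment, possibly a point. One endpoint has a middle entry at least as large, and it has rank at most two. Write it as $gg^H+uu^H$ with $g=g^*$ and $u=u^*$. Then $g+ju$ delivers the same received powers as that endpoint, at the same cost.

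## 5. NP-HARDNESS OF THE REMAINING VANDERMONDE CASES

Fix $G$ and sets $Z_1,\dots,Z_G\subseteq\mathbb Q(j)\cup\{\infty\}$, each containing all rational points of $\mathbb T$. Consider instances with rational data, with $N$ part of the input, in which the channels of group $k$ are vectors $v(\zeta)$ with $\zeta\in Z_k$.

**Claim 4** *If for every $k$ one of the disks $\mathbb D,\mathbb E$ contains $Z_k$ and has interior disjoint from $\bigcup_{l\ne k}Z_l$, then $\mathcal R$ is exact. Otherwise it is NP-hard to decide whether $\mathcal P$ is feasible within a given power budget, even when all but two users are far-field.*

**Proof:** The first assertion follows from Claim 1. If the condition fails for group $k$, there are an inward vector $v(\zeta_1)$ and an outward vector $v(\zeta_2)$. For $i=1,2$, let $\alpha_i$ be whichever of $\zeta_i$ and $1/\bar\zeta_i$ lies in $\mathbb D^\circ$, and put

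$$\Gamma_i(x)=\log\left|\frac{1-\bar x\alpha_i}{\alpha_i-x}\right| .$$

If no $a_t$ equals $\alpha_i$, the factors (5) satisfy

$$\log|w_S(\zeta_i)|=\log|w_\emptyset(\zeta_i)|\mp\sum_{t\in S}\Gamma_i(a_t),$$

with the minus sign when $|\zeta_i|<1$. A request at the inward probe is therefore equivalent to $\sum_{t\in S}\Gamma_1(a_t)\le T_1$. A request at the outward probe is equivalent to $\sum_{t\in S}\Gamma_2(a_t)\ge T_2$. The thresholds $T_i$ are controlled by the two values of $\tau$.

The functions $\Gamma_1$ and $\Gamma_2$ agree on the hyperbolic bisector of $\alpha_1$ and $\alpha_2$, or everywhere if these points coincide. Fix a hyperbolic ray on which they agree. Along a final segment of it, their common value decreases to $0$ and takes every value in some interval $(0,\kappa]$. Both functions are Lipschitz near this segment. These data do not depend on the input.

As in [12], we reduce from PARTITION [5]. Given positive integers $\beta_1,\dots,\beta_n$ with sum $2B$, where $B$ is an integer, the question is whether some subset sums to $B$. Put $\epsilon=\kappa/(2B)$. Bisection along the segment, followed by rounding, gives in polynomial time rational points $a_t\in\mathbb D^\circ\setminus\{\alpha_1,\alpha_2\}$ with

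$$|\Gamma_i(a_t)-\epsilon\beta_t|<\frac{\epsilon}{4n},\qquad i=1,2 .$$

Choose rational values of $\tau$, of polynomial size, such that

$$T_1/\epsilon\in\big(B+\tfrac14,B+\tfrac34\big),\qquad T_2/\epsilon\in\big(B-\tfrac34,B-\tfrac14\big).$$

Then $w_S$ meets both requests exactly when $\sum_{t\in S}\beta_t=B$. By Lemma 2 with $p=p_a$, the resulting problem $\mathcal P$ is feasible with power at most $P_0$ exactly when such a subset exists.

It remains to carry out Lemma 2 with rational data. Take $\eta=1$ and $L=2n+1$. Choose rational nodes $z_t\in\mathbb T\setminus\{1\}$ whose angles are within $1/(2L^2)$ of $2\pi t/L$. The tangent half-angle parametrization provides them with $O(\log L)$ bits.

Let $V=(z_t^m)_{|m|\le n,\,t}$, and let $V_0$ be the same matrix for the roots of unity. Then $V_0/\sqrt L$ is unitary and $\|V-V_0\|<1/4$, so $\|V^{-1}\|\le2/\sqrt L$. The quadrature weights solve $V\lambda=V_0\lambda^0$, where $\lambda^0=(1/L,\dots,1/L)^T$. They are real by conjugate symmetry, and

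$$\|\lambda-\lambda^0\|\le\|V^{-1}\|\,\|V-V_0\|\,\|\lambda^0\|<\frac1{2L},$$

so they are positive. The target $c$, the noise powers and $P_0$ can now all be taken rational and of polynomial size. □

## 6. CONCLUSIONS

The convexity of far-field multicast beamforming is a boundary case of a separation condition on the generators of the channels. For a single group, this condition covers a full-dimensional class of channels, and the worst-case loss in a larger centered disk is known exactly. For several groups, it covers Vandermonde channels with suitably separated complex generators.

When $N\ge4$ and every group may use every far-field direction, the condition is also necessary for exactness on all instances. General multipath channels do not satisfy it. The converse does not address classes with restricted directions or restricted SINR targets. The hardness result concerns exact optimization, and the approximability of the hard cases beyond Claim 2 is left open.
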